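# Approximate Submodular Functions and the Stability of Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set function is δ-approximate submodular if its marginal gains are within relative error δ of those of a submodular function. This surrogate need not be unique, and Gupta, Pequito and Bogdan call the set of all surrogates the region of submodularity. We ask how large δ can be if an algorithm that selects $k$ of $N$ elements is to return nearly the same elements throughout this region. Let $m=N/k$, let $k\ge N^{\Omega(1)}$, and fix any approximation ratio below $1-1/e$. With unlimited oracle access, the answer is $\Theta(1/\log m)$. With polynomially many value queries, it is $m^{-\Theta(1/\log\log m)}$. We attain the second rate with a look-ahead form of the threshold greedy algorithm. For the matching impossibility, we construct two submodular functions with almost identical marginals, on which every efficient algorithm finds almost disjoint sets of useful elements.

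**Keywords:** approximate submodularity, region of submodularity, stability, query complexity, sensor selection

## 1 Introduction

Sensor placement, feature selection and experimental design all call for maximizing a set function under a cardinality constraint. When the objective $f$ is not submodular, Gupta et al. (2018) compare its marginal gains with those of a submodular function $g$. They show that every $g$ in the resulting region of submodularity certifies a bound on the *value* that the greedy algorithm attains.

Often the selected *set* matters as much as its value, because sensors have to be installed and features have to be reported. An objective and a close surrogate describe almost the same problem, so they ought to lead to almost the same selection. The greedy algorithm does not behave this way. If $2k$ elements have nearly equal weights, an arbitrarily small perturbation replaces its entire output. This raises two questions:

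- How large can the region of submodularity be, if a good selection rule is to be nearly constant on it?
- Does the answer change when the rule must be efficient?

**Main contributions.** We answer both questions for every approximation ratio below $1-1/e$, the limit for efficient algorithms (Nemhauser and Wolsey, 1978). Write $m=N/k$ for the number of candidates per selected element.

**Unrestricted rules.** The largest tolerable divergence is $\Theta(1/\log m)$. This benchmark follows from fairly standard tools.

**An efficient rule.** A polynomial-time algorithm tolerates divergence $m^{-O(1/\log\log m)}$, with no further dependence on $k$.

**A matching impossibility.** When $k\ge N^{\Omega(1)}$, this rate is optimal up to the constant in the exponent, even with $e^{\sqrt k}$ queries and exactly submodular objectives. Hence there is a wide range of δ in which good sets are easy to find and stable good selections exist, but no efficient algorithm produces them.

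## 2 Preliminaries

The ground set $\Omega$ has $N$ elements. All set functions are non-decreasing, vanish at $\emptyset$ and are not identically zero. We write $f_S(a)=f(S\cup\{a\})-f(S)$ and $OPT(f)=\max_{|S|\le k}f(S)$. Logarithms are natural, $|x|$ is the $\ell_1$ norm of a vector, and $o(1)$ refers to $m\to\infty$.

**Definition 1** (Gupta et al., 2018). The divergence $d(f,g)$ is the least δ such that
$$(1-\delta)g_S(a)\le f_S(a)\le(1+\delta)g_S(a)\qquad\text{for all }S,a.$$
The region of submodularity $\mathrm{ROS}(f,\delta)$ is the set of submodular $g$ with $d(f,g)\le\delta$.

Summing marginals gives $(1-\delta)g\le f\le(1+\delta)g$. A *selection rule* $\mathcal A$ is a randomized algorithm that queries values of $f$ and returns a set $\mathcal A(f)$ of at most $k$ elements.

**Definition 2** (stability). A rule is $(\rho,\varepsilon,\delta)$-*stable* if, for every $f$ and every $g\in\mathrm{ROS}(f,\delta)$,
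$$\mathbb E f(\mathcal A(f))\ge\rho\,OPT(f)\qquad\text{and}\qquad \mathbb E|\mathcal A(f)\setminus\mathcal A(g)|\le\varepsilon k,$$
where the two runs use the same random bits.

We fix $0<\varepsilon<\rho<1-1/e$ throughout. Some restriction on ε is needed, since a rule that selects only $\varepsilon k$ elements meets the second condition trivially.

For $x\in[0,\infty)^\Omega$, let $\mathcal R_x$ contain each $a$ independently with probability $1-e^{-x_a}$. Put $G(x)=\mathbb E g(\mathcal R_x)$, and define $F$ from $f$ in the same way. Then $\partial_aG(x)=\mathbb E g_{\mathcal R_x}(a)$. For submodular $g$, the gradient $\nabla G$ is therefore non-negative and non-increasing.

For $|x|\le k$, let $\mathrm{Round}(x)$ be the set produced by $k$ independent draws. Each draw gives $a$ with probability $x_a/k$, and a blank with the remaining probability.

**Lemma 1.** *If $g$ is submodular, then $G(x)\le\mathbb E g(\mathrm{Round}(x))\le OPT(g)$. With shared random bits, the draws can be made so that $\mathbb E|\mathrm{Round}(x)\setminus\mathrm{Round}(x')|\le2|x-x'|$ for all $x,x'$.*

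*Proof.* The expected value of $j$ draws is concave in $j$, and a Poisson($k$) number of draws produces $\mathcal R_x$. Jensen's inequality gives the first claim. Correlated sampling (Kleinberg and Tardos, 2002) draws from any two distributions $p,p'$ with disagreement probability at most $|p-p'|$. Here this is at most $2|x-x'|/k$ per draw. ∎

## 3 Results

Table 1 summarizes the three theorems of this section.

| Queries allowed | Largest δ with a stable rule | Source |
|---|---|---|
| unlimited | $\Theta(1/\log m)$ | Theorem 1 |
| from $\mathrm{poly}(N)$ up to $e^{\sqrt k}$ | $m^{-\Theta(1/\log\log m)}$ | Theorems 2 and 3 |

*Table 1: Tolerable divergence for $k\ge N^{\Omega(1)}$ and $m\to\infty$.*

### 3.1 Unrestricted rules

Both impossibility proofs give each element two neighboring labels. Take a path with vertices $j_0,\dots,n$. Each element $a$ independently chooses the edge $\{j,j+1\}$ with probability $\pi_j$. It then names the two ends $j_a^+$ and $j_a^-$ in uniformly random order.

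Let $\sigma\in\{+,-\}$. Given all the labels $j^\sigma$, the labels $j_a^{-\sigma}$ are independent. For $j<n$, with $\pi_{j_0-1}=0$,
$$\Pr[j_a^{-\sigma}=j-1\mid j_a^\sigma=j]=\frac{\pi_{j-1}}{\pi_{j-1}+\pi_j}.\tag{1}$$

**Lemma 2.** *Let $j_1<n$, and suppose $\pi_{j-1}\le\beta\pi_j$ for $j\le j_1$. For each σ, let $S^\sigma$ be a set of size at most $k$ determined by $j^\sigma$ and by random bits independent of the labels. Then, in expectation, at most $2\beta k$ elements of $S^+\cap S^-$ have both labels at most $j_1$.*

*Proof.* For each such element there is a sign σ with $a\in S^\sigma$, $j_a^\sigma\le j_1$ and $j_a^{-\sigma}=j_a^\sigma-1$. Condition on $j^\sigma$ and the bits. By (1), each sign contributes at most $\beta k$. ∎

**Theorem 1.** *There are $c,C>0$, depending on ρ and ε, such that the following holds for large $m$. A $(\rho,\varepsilon,c/\log m)$-stable rule exists, and no $(\rho,\varepsilon,C/\log m)$-stable rule exists.*

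*Proof.* For a distribution μ on $k$-element sets, let $x(\mu)$ be its vector of inclusion probabilities. Let $D(\mu)\in[0,\log m]$ be the relative entropy of $x(\mu)/k$ with respect to the uniform distribution. Fix a small $\eta>0$, let $\mu_f$ maximize
$$\Phi_f(\mu)=\frac{\mathbb E_\mu f}{OPT(f)}-\frac{\eta D(\mu)}{\log m},$$
and return $\mathrm{Round}(x(\mu_f))$.

Comparison with an optimal set gives $\mathbb E_{\mu_f}f\ge(1-\eta)OPT(f)$. If the set drawn so far is $S$, submodularity shows that the next draw raises $g$ by at least $(\mathbb E_{\mu_f}g-g(S))/k$ in expectation. So the ratio is at least $\frac{1-\delta}{1+\delta}(1-\eta)(1-1/e)$.

For $\delta\le1/3$ we have $|\Phi_f-\Phi_g|\le3\delta$. Relative entropy is 1-strongly convex in $\ell_1$, so
$$\frac{\eta\,|x(\mu_f)-x(\mu_g)|^2}{2k^2\log m}\le\Phi_g(\mu_g)-\Phi_g(\mu_f)\le6\delta.$$
For $\delta=\eta^3/(12\log m)$, Lemma 1 bounds the expected change of the output by $2\eta k$. This proves existence.

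For the converse, take
$$\beta=\frac{\rho-\varepsilon}{4},\qquad j_0=0,\qquad n=\Big\lfloor\frac{\log m}{2\log(1/\beta)}\Big\rfloor,\qquad \pi_j\propto\beta^{-j}.$$
Define $\delta=O(1/\log m)$ by $(1+\delta)^{1-n}=\beta$. Let $f_\sigma$ be modular with weights $(1+\delta)^{-j_a^\sigma}$, so that $d(f_+,f_-)\le\delta$. Since $\pi_0\ge m^{-1/2}$, we have $OPT(f_+)=k$ with probability $1-o(1)$. Elements on the last edge have weight at most β. For a stable rule, Lemma 2 with $j_1=n-1$ now gives
$$(1-o(1))\rho k\le\mathbb E f_+(\mathcal A(f_+))\le(\varepsilon+3\beta)k,$$
a contradiction. ∎

### 3.2 An efficient stable rule

The rule above inspects every $k$-element set. Algorithm 1 instead builds a fractional solution in $r$ rounds. For an accuracy $\eta\le1/10$, its parameters are
$$\Lambda=4e^{1/\eta},\quad \Gamma=\frac{3\Lambda}{\eta^2},\quad r=\Big\lceil\frac{\Gamma\log m}{\log\log m}\Big\rceil,\quad L=\frac{\log r}{2},\quad \xi=\frac{L}{8^{r}},\quad\delta=\frac{\eta}{10\cdot8^{r}}.$$

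> **Algorithm 1: Look-ahead selection**
>
> 1. Let $v$ be the value found by the greedy algorithm on $f$. Draw $\chi$ uniformly from $[0,1]$. Let $V$ be the least number of the form $e^{(j+\chi)/\eta}$, $j\in\mathbb Z$, that is at least $2v$. Put $\tau_t=(1-t/r)V/k$.
> 2. Set $x^0=0$, and $w_a^0=\eta/(rm)$ for all $a$.
> 3. For $t=0,\dots,r-1$:
>    - Define $y^t(z)=e^zw^t+\sum_{i<t}\exp(4^{i+1-t}z)\,b^i$.
>    - For each $a$ and each $z\in\{0,\xi,2\xi,\dots,L\}$, estimate $\partial_aF(y^t(z))$ to within $\delta\tau_t$ by sampling. The test $(a,z)$ *passes* if the estimate is at least $\tau_te^{\eta z/L}$.
>    - Let $z_a$ be the largest passing $z$, or $0$ if there is none.
>    - Set $b_a^t=e^{z_a}w_a^t$, $\;x^{t+1}=x^t+b^t$, and $w^{t+1}=b^t\,|w^0|/|b^t|$.
> 4. Let $t^*$ be the last index with $|x^{t^*}|\le k$. Return $\mathrm{Round}(x^{t^*})$.

**Theorem 2.** *There are $\eta,C>0$, depending on ρ and ε, such that for large $m$ Algorithm 1 is $(\rho,\varepsilon,m^{-C/\log\log m})$-stable. It uses polynomially many queries and arithmetic operations.*

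*Proof (sketch).* The full proof is in Appendix A. An element that passes the last test has its weight multiplied by $\sqrt r$ before normalization. This is why $O(\log m/\log\log m)$ rounds suffice. The curve $y^t$ inflates each earlier increment at a rate proportional to the error that the increment may carry. A single shift of $z$ therefore absorbs all earlier errors, and the error grows by a factor of at most four per round. Only recent increments are inflated much, so the look-ahead costs little value. ∎

### 3.3 The limit of efficient rules

**Theorem 3.** *For every $\zeta>0$ there is $c>0$, depending also on ρ and ε, such that the following holds for large $m$ and $k\ge N^\zeta$. Suppose $\mathcal A$ makes at most $e^{\sqrt k}$ queries and has expected ratio ρ on every submodular function. Then there are submodular functions $f,g$ with*
$$d(f,g)\le m^{-c/\log\log m}\qquad\text{and}\qquad\mathbb E|\mathcal A(f)\setminus\mathcal A(g)|>\varepsilon k.$$

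*Proof (sketch).* The full proof is in Appendix B. We place the labels on a line. They are very closely spaced where elements are common, and well separated where elements are rare and valuable. Each labeling $j^\sigma$ defines a submodular function $h_\sigma$, and these two functions are far apart.

Their difference is an integral of local terms $PM$, where $M$ measures the displacement between the two labelings on the queried set. By (1), a query chosen from $j^\sigma$ alone almost always has $\sigma M\ge0$, up to a tiny error. So we replace $\sigma M$ by a smoothed $|M|$. The algorithm does not see this change, yet the change makes the two functions almost identical. The main work is to show that it preserves submodularity. Lemma 2 then applies. ∎

Some lower bound on $k$ is necessary, since for constant $k$ the rule of Theorem 1 makes polynomially many queries.

## 4 Applications

Consider the sensor model of Gupta et al. (2018), with prior precision $\Lambda_0\succ0$, measurement vectors $x_a$ and noise precisions $p_a>0$. Put $W_S=\Lambda_0+\sum_{a\in S}p_ax_ax_a^T$. The function $g(S)=\log\det W_S-\log\det\Lambda_0$ is submodular. Calibration errors move it only slightly in divergence, whatever the dimension or the condition number.

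**Proposition 1.** *Let $g'$ be defined by $\Lambda_0'$ and $p_a'$, where $e^{-t}\Lambda_0\preceq\Lambda_0'\preceq e^t\Lambda_0$ and $|\log(p_a'/p_a)|\le t$. Then $d(g',g)\le e^{2t}-1$.*

*Proof.* We have $g_S(a)=\log(1+u)$ with $u=p_ax_a^TW_S^{-1}x_a$. The quantity $u$ changes by a factor of at most $e^{2t}$ in either direction, and $\log(1+cu)\le c\log(1+u)$ for $c\ge1$. ∎

Suppose two parties share a random seed, and their calibrations agree to relative accuracy $m^{-O(1/\log\log m)}$. Each can run Algorithm 1 separately, and in expectation all but $\varepsilon k$ of one party's sensors are also chosen by the other. Theorem 3 concerns general oracles, so it does not exclude a better guarantee for this particular objective.

## 5 Related Work

The divergence and the region of submodularity are due to Gupta et al. (2018). Chatziafratis et al. (2017) also perturb submodular functions, but they study instances whose optimum is assumed to survive the perturbation.

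The closest earlier result is that of Epasto et al. (2020). They show that choosing one of $N$ options requires a Lipschitz constant of order $\log N$, which is essentially the case $k=1$ of Theorem 1. They also use soft-max choices inside the greedy algorithm. Composing over its $k$ steps gives a tolerance that is polynomially small in $k$. Stability under shared randomness, and the use of entropy regularization to obtain it, appear in Kumabe and Yoshida (2023).

Other work changes the instance by insertions and deletions. McMeel and Yoshida (2020) prove instability under deletion for classes of greedy-type algorithms. Yoshida and Zhang (2026) prove sensitivity lower bounds for near-optimal maximum coverage. For arriving elements and constant recourse, the best ratio is $2/3$ without computational limits (Dütting et al., 2024) and $2-\sqrt2$ with polynomially many queries (Fu et al., 2026). That separation concerns the ratio. Ours concerns the tolerable perturbation, and it holds at every constant ratio below $1-1/e$. We know of no earlier bound of the form in Theorem 2 or Theorem 3.

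Several ingredients are borrowed. Algorithm 1 uses decreasing thresholds (Badanidiyuru and Vondrák, 2014), multiplicative increments as in parallel submodular maximization (Chekuri and Quanrud, 2019), and randomly shifted rounding (Impagliazzo et al., 2022). Hiding structure from queries by concentration follows Feige et al. (2011). The use of many levels was suggested by the lower bounds of Dughmi and Vondrák (2011) and Balkanski and Singer (2018). The bias in (1) plays a role like that of a fingerprinting code (Bun et al., 2014). The new ingredients are the graded look-ahead curve and the submodular gluing of two distant functions.

## 6 Conclusion

A good selection can be made nearly constant on regions of submodularity of radius $\Theta(1/\log m)$. It can be made so efficiently only up to radius $m^{-\Theta(1/\log\log m)}$. These results are asymptotic, and we have not tried to optimize the constants. It remains open to find the constant in the exponent, and to decide whether such a gap occurs for explicitly represented objectives.

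---

Appendix A proves Theorem 2 and Appendix B proves Theorem 3. Notation introduced in either appendix is local to it, and $m$ is always assumed large.

## Appendix A. Proof of Theorem 2

Fix $g\in\mathrm{ROS}(f,\delta)$, and measure values in units of $OPT(g)$.

### A.1 Valid runs

Each greedy step on $f$ obtains at least $\frac{1-\delta}{1+\delta}$ of the best marginal of $g$. The usual greedy analysis then gives $1/2\le v\le2$, so $1\le V\le\Lambda$. The same bounds hold for the run on $g$. The two runs choose different values of $V$ with probability at most $\eta\log4\le2\eta$.

Call a run *valid* if every test satisfies
$$\begin{aligned}(a,z)\text{ passes}&\implies\partial_aG(y^t(z))\ge\tau_te^{\eta(z-\xi)/L},\\ (a,z)\text{ fails}&\implies\partial_aG(y^t(z))<\tau_te^{\eta(z+\xi)/L}.\end{aligned}$$
We have $|\partial_aF-\partial_aG|\le\delta\,\partial_aG$ and $\eta\xi/L=10\delta$. So a run on $f$ or on $g$ is valid whenever its estimates have the required accuracy.

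Sampled marginals lie in $[0,2V]$, while $\tau_t\ge V/(rk)$ for $t<r$, and $8^r=m^{o(1)}$. By Hoeffding's inequality, polynomially many samples make a run valid with probability at least $1-\eta$.

In every run,
$$\eta k/r=|w^t|\le|b^t|\le\sqrt r\,|w^t|\le\eta k.\tag{2}$$

### A.2 Two valid runs stay close

Consider two valid runs with the same $V$, and mark the second by primes. Put $\Delta_t=2\xi4^t$. We show by induction on $t$ that, for all $a$,
$$|\log(w_a^t/w_a'^t)|\le\Delta_t,\qquad|\log(b_a^i/b_a'^i)|\le\Delta_{i+1}\quad(i<t).$$
This is clear for $t=0$. Since $4^{i+1-t}\Delta_t=\Delta_{i+1}$, the hypothesis at $t$ gives
$$y'^t(z-\Delta_t)\le y^t(z)$$
coordinatewise. Suppose $z_a\ge\Delta_t$. Then the test $(a,z_a)$ passed, and $z'=z_a-\Delta_t$ is a grid point. As $\nabla G$ is non-increasing and $\Delta_t\ge2\xi$,
$$\partial_aG(y'^t(z'))\ge\partial_aG(y^t(z_a))\ge\tau_te^{\eta(z_a-\xi)/L}\ge\tau_te^{\eta(z'+\xi)/L}.$$
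So $(a,z')$ passes in the second run. Hence $z_a'\ge z_a-\Delta_t$, which is trivial when $z_a<\Delta_t$. By symmetry, $|z_a-z_a'|\le\Delta_t$. The logarithmic error is thus at most $2\Delta_t$ in $b^t$ and at most $4\Delta_t$ in $w^{t+1}$. This completes the induction.

Since $\Delta_r\le\eta$, the vectors $x^t$ and $x'^t$ agree coordinatewise within a factor $e^\eta$. Say the first run has the smaller stopping index $t^*$. Then $|x^{t^*}-x'^{t^*}|\le2\eta k$. If the second run stops later, (2) gives $|x^{t^*}|\ge(1-\eta)k$, so the second run adds at most $3\eta k$ further mass. The two vectors that are rounded therefore differ by at most $5\eta k$.

By Lemma 1 and the failure probabilities in A.1,
$$\mathbb E|\mathcal A(f)\setminus\mathcal A(g)|\le14\eta k.\tag{3}$$

### A.3 The value of a valid run

Write $G_t=G(x^t)$ and $R=e^L=\sqrt r$. Lemma 1 gives $G_{t^*}\le1$. In the first three steps below, $t<t^*$.

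*Gain per round.* Move from $x^t+w^t$ to $x^{t+1}$ along the path with coordinates $x_a^t+e^{\min(z,z_a)}w_a^t$, for $0\le z\le L$. Coordinate $a$ moves only if $z_a\ge\xi$, and while it moves the path lies below $y^t(z_a)$. Its partial derivative is then at least $\tau_t$. Hence
$$G_{t+1}-G_t\ge\tau_t(|b^t|-|w^0|).\tag{4}$$

*Cost of the look-ahead.* Convexity of the exponential gives
$$y^t(L)\le x^{t+1}+(R-1)b^t+R\sum_{i<t}4^{i+1-t}b^i.$$
The function $G$ is concave along non-negative directions, and $\langle b^i,\nabla G(x^{t+1})\rangle\le G_{i+1}-G_i$ for $i\le t$. Therefore
$$G(y^t(L))-G_t\le R(G_{t+1}-G_t)+R\sum_{i<t}4^{i+1-t}(G_{i+1}-G_i).$$
Summing over $t$ gives
$$\sum_{t<t^*}\big(G(y^t(L))-G_t\big)\le3R.\tag{5}$$

*Each element is rarely active.* Call $a$ *active* in round $t$ if $z_a=L$ and $x_a^t\le\log r$. Suppose $a$ is active in $n_a\ge2$ rounds, and let $t$ be the last of them. Then $w_a^t\le b_a^{t-1}\le\log r$. The normalizing factors $|b^i|/|w^0|$, $i<t$, have sum at most $r/\eta$, so their product is at most $e^{r/\eta}$. Thus
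$$\frac{\eta}{rm}\,R^{n_a-1}e^{-r/\eta}\le\log r,\qquad\text{which gives}\qquad n_a\le(2/\Gamma+o(1))\,r.\tag{6}$$

*Comparison with the optimum.* Order an optimal set $O$ for $g$, and let $q_a$ be the marginal of $a\in O$ over its predecessors. Then $\sum_{a\in O}q_a=1$. Adding $O$ to $\mathcal R_y$ in this order shows that
$$1-G(y)\le\sum_{a\in O}\min\{e^{-y_a}q_a,\ \partial_aG(y)\}.$$
Take $y=y^t(L)$ with $t<t^*$. An inactive element has either $e^{-y_a}\le1/r$ or $\partial_aG(y)\le e^{2\eta}\tau_t$. So
$$1-G_t\le e^{2\eta}k\tau_t+E_t,\qquad E_t=G(y^t(L))-G_t+\frac1r+\sum_{a\in O\text{ active}}q_a.$$
The $E_t$ are non-negative, and (5) and (6) give $\sum_{t<t^*}E_t\le3r/\Gamma$.

We claim that
$$1-G_t\le e^{2\eta}k\tau_t+4\eta\qquad\text{for all }t\le t^*.\tag{7}$$
Put $p=\lceil\eta r/\Lambda\rceil$. If $t<p$, then $k\tau_t\ge1-\eta$ and (7) is immediate. Otherwise some $i\in[t-p,t)$ has $E_i\le3r/(\Gamma p)\le\eta$. Since $G_t\ge G_i$ and $k\tau_i\le k\tau_t+2\eta$, the claim follows.

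If $t^*=r$, then (7) gives $G_{t^*}\ge1-4\eta$. Otherwise, by (2), the numbers $s_t=(|b^t|-|w^0|)/k\in[0,1]$ satisfy $\sum_{t<t^*}s_t\ge1-2\eta$. By (4) and (7),
$$1-4\eta-G_{t+1}\le(1-e^{-2\eta}s_t)(1-4\eta-G_t).$$
In both cases $G_{t^*}\ge1-1/e-8\eta$. By Lemma 1, the ratio on $f$ is at least
$$\frac{1-\delta}{1+\delta}(1-\eta)(1-1/e-8\eta).$$
For small η, this bound and (3) prove the theorem, since $\delta=m^{-O(1/\log\log m)}$. ∎

## Appendix B. Proof of Theorem 3

Let $J\ge400$ be an absolute integer constant, to be fixed in Lemma 3. The letter $C$ denotes absolute constants that do not depend on $J$. We identify the signs $\pm$ with $\pm1$.

### B.1 The labels

Put
$$\beta=\frac{\rho-\varepsilon}4,\qquad\lambda=3J\log\frac1\beta,\qquad T=\frac{\log m}{2\lambda},\qquad\ell=\lceil\log T\rceil,$$
$$j_0=J\ell,\qquad n=\lfloor j_0e^{T/\ell}\rfloor,\qquad\kappa=\frac J{100},\qquad\nu=\frac{4\ell^2}n.$$
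Then $\log n=\Theta(\log m/\log\log m)$.

Place vertex $j$ of the path at $p_j=\ell\log(j/j_0)\in[0,T]$. The gaps $\Delta_j=p_{j+1}-p_j$ satisfy
$$\frac\ell{j+1}\le\Delta_j\le\frac\ell j\le\frac1J.$$
Draw the labels as in Section 3.1, with $\pi_j\propto e^{\lambda p_j}$. The hypothesis of Lemma 2 holds with $j_1=3j_0$.

Let $y_a^\sigma$ be the position of the label $j_a^\sigma$. Interpolate between the two positions by
$$v_a=\frac{y_a^--y_a^+}2,\qquad y_a^\theta=\frac{y_a^++y_a^-}2-\theta v_a\qquad(-1\le\theta\le1).$$
The bounds on the gaps give
$$|v_a|\le\frac1{2J},\qquad\frac14\le J|v_a|\,e^{y_a^\theta/\ell}\le1.\tag{8}$$

### B.2 The functions

Let $K(t)=1/(\pi\cosh t)$ and $\alpha(s)=(1+s^2)/\sqrt\ell$. We use the facts
$$\int K=1,\qquad|K'|\le K\le e^{-|t|},\qquad|\alpha'|\le\alpha.$$
For $x\in[0,\infty)^\Omega$, $s\in\mathbb R$ and $\theta\in[-1,1]$, write $K_a=K(y_a^\theta-s)$ and
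$$U=\sum_ax_aK_a,\qquad u=\alpha U,\qquad M=\sum_ax_av_aK_a,\qquad W=\nu+\kappa\sum_ax_av_a^2K_a.$$
Define
$$h_\theta(x)=\int_{\mathbb R}\frac{\arctan u}{\alpha}\,ds,\qquad\bar h=\frac{h_++h_-}2.$$
The function $h_\sigma$ depends only on the labels $j^\sigma$. With $\omega=2u/(1+u^2)^2$,
$$\partial_ah_\theta=\int\frac{K_a}{1+u^2}\,ds\in(0,1],\qquad\partial_{ab}h_\theta=-\int\omega\alpha K_aK_b\,ds.\tag{9}$$
All integrands here and below decay exponentially in $s$. This justifies differentiating under the integral and integrating by parts.

Put $P=\omega\,\partial_su$. Since $\partial_\theta U=\partial_sM$, integration by parts gives $\partial_\theta h_\theta=\int PM\,ds$. Hence
$$h_\sigma=\bar h+\frac12\int_{-1}^1\!\int_{\mathbb R}P\,\sigma M\,ds\,d\theta.\tag{10}$$

Let ψ be the even convex $C^2$ function equal to $(3+6z^2-z^4)/8$ on $[-1,1]$ and to $|z|$ elsewhere. Define
$$Q_\sigma=W\psi\Big(\frac{\sigma M+2\nu}W\Big)-2\nu,\qquad H_\sigma=\bar h+\frac12\int_{-1}^1\!\int_{\mathbb R}PQ_\sigma\,ds\,d\theta.$$
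Comparison with (10) shows that
$$\sigma M+2\nu\ge W\text{ for all }s,\theta\quad\implies\quad H_\sigma(x)=h_\sigma(x).\tag{11}$$

Finally, let $B=11\sqrt\ell$ and $q=\max\{0,1-|x|/\ell\}$. For a function $H$, put
$$\Psi[H](x)=\frac{|x|}\ell+B-(B-H(x))\,q^3.$$
The hard functions and their reference versions are
$$f_\sigma(S)=\Psi[H_\sigma](\mathbf 1_S/k),\qquad\tilde f_\sigma(S)=\Psi[h_\sigma](\mathbf 1_S/k).$$

### B.3 Submodularity and divergence

**Lemma 3.** *If $J$ is large enough, then for every outcome of the labels, all $a,b\in\Omega$ and all $|x|\le\ell$,*
$$0\le\partial_aH_\sigma\le2\partial_a\bar h,\qquad\partial_{ab}H_\sigma\le\frac CT,\qquad|\partial_a(H_+-H_-)|\le C\sqrt{\nu\ell}\,T^2.$$

*Proof.* By continuity we may assume $x\ne0$.

*Step 1: bounds on $P$ and $Q_\sigma$.* We have $|\partial_su|\le2u$ and $|\partial_a\partial_su|\le2\alpha K_a$. As a function of $u$, ω satisfies $|u\omega'|+|u^2\omega''|\le C\omega$. Therefore
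$$|P|\le C\omega u,\qquad|\partial_aP|\le C\omega\alpha K_a,\qquad|\partial_{ab}P|\le C\frac\omega u\alpha^2K_aK_b.$$
With $z=(\sigma M+2\nu)/W$,
$$\partial_aQ_\sigma=\big[\psi'(z)\sigma v_a+(\psi(z)-z\psi'(z))\kappa v_a^2\big]K_a,$$
$$\partial_{ab}Q_\sigma=\frac{\psi''(z)}W(\sigma v_a-z\kappa v_a^2)(\sigma v_b-z\kappa v_b^2)K_aK_b.$$
Also $\sigma M\le Q_\sigma\le\max\{|M|,W-2\nu\}$, because $|z|\le\psi(z)\le\max\{|z|,1\}$. Now $\kappa v_a^2\le|v_a|$, and both $\psi''$ and $\psi-z\psi'$ vanish outside $[-1,1]$. It follows that
$$|Q_\sigma|\le\frac UJ,\qquad|\partial_aQ_\sigma|\le C|v_a|K_a,\qquad|\partial_{ab}Q_\sigma|\le C\frac{|v_av_b|K_aK_b}W.$$
The product rule gives
$$|\partial_a(PQ_\sigma)|\le\frac CJ\,\frac{K_a}{1+u^2},\qquad|\partial_{ab}(PQ_\sigma)|\le C\omega\alpha K_aK_b\Big(\frac1J+\frac{|v_av_b|U}W\Big).\tag{12}$$

*Step 2: the gaps vary slowly.* Put $Z=K_aK_bU^2$. We claim that
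$$\frac{|v_av_b|U}W\le\frac CJ\,Z^{-1/\ell}.\tag{13}$$
For any element $i$, (8) gives
$$\frac{|v_a|}{|v_i|}\le4e^{|y_a^\theta-y_i^\theta|/\ell}\le4(K_aK_i)^{-1/\ell}.$$
Applying this to both $a$ and $b$, we get
$$W\ge\frac\kappa{16}|v_av_b|(K_aK_b)^{1/\ell}\sum_ix_iK_i^{1+2/\ell}.$$
By Jensen's inequality, the last sum is at least $U^{1+2/\ell}|x|^{-2/\ell}\ge U^{1+2/\ell}/3$. This proves (13).

*Step 3: the first two assertions.* Where $Z\ge T^{-20}$, we have $Z^{-1/\ell}\le e^{20}$. Elsewhere, using $\omega\le2\alpha U$ and $\ell\ge4$,
$$\omega\alpha K_aK_bZ^{-1/\ell}\le2\alpha^2\sqrt{K_aK_b}\,Z^{1/2-1/\ell}\le2\alpha^2\sqrt{K_a}\,T^{-5}.$$
Since $y_a^\theta\in[0,T]$, we have $\int\alpha^2\sqrt{K_a}\,ds\le CT^4$. So (9), (12) and (13) yield
$$\int|\partial_a(PQ_\sigma)|\,ds\le\frac CJ\partial_ah_\theta,\qquad\int|\partial_{ab}(PQ_\sigma)|\,ds\le\frac CJ|\partial_{ab}h_\theta|+\frac CT.$$
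Changing θ changes $K_a$ and $u$ by a factor of at most $e$. It therefore changes the integrands in (9) by an absolute factor. Hence
$$|\partial_a(H_\sigma-\bar h)|\le\frac CJ\partial_a\bar h,\qquad|\partial_{ab}(H_\sigma-\bar h)|\le\frac CJ|\partial_{ab}\bar h|+\frac CT.$$
Fix $J\ge C$. Since $\partial_{ab}\bar h\le0$, the first two assertions follow.

*Step 4: the last assertion.* As ψ is even, $Q_\sigma=W\psi((M+2\sigma\nu)/W)-2\nu$. The arguments for the two signs differ by $4\nu/W$. The functions $\psi$, $\psi'$ and $\psi-z\psi'$ are Lipschitz, so
$$|Q_+-Q_-|\le4\nu,\qquad|\partial_a(Q_+-Q_-)|\le C|v_a|K_a\frac\nu W\le C|v_a|K_a\sqrt{\frac\nu W}.$$
Use (13) with $b=a$, together with $\omega\le1$, $\nu\le1$ and $U\le\ell$. This gives
$$|\partial_a(P(Q_+-Q_-))|\le C\nu\alpha K_a+C\sqrt\nu\,\alpha\,U^{1/2-1/\ell}K_a^{1-1/\ell}\le C\sqrt{\nu\ell}\,\alpha\sqrt{K_a}.$$
Finally, $\int\alpha\sqrt{K_a}\,ds\le CT^2$. ∎

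**Lemma 4.** *For every outcome of the labels, $f_+$ and $f_-$ vanish at $\emptyset$, are non-decreasing and submodular, and satisfy $d(f_+,f_-)\le n^{-1/3}$.*

*Proof.* The function $\Psi=\Psi[H_\sigma]$ is $C^2$, vanishes at $0$, and equals $|x|/\ell+B$ for $|x|\ge\ell$. For $|x|\le\ell$, Lemma 3 and $H_\sigma(0)=0$ give
$$0\le H_\sigma\le2\bar h\le\pi^2\sqrt\ell\le B-1.$$
On this region, therefore,
$$\partial_a\Psi=\frac1\ell+q^3\partial_aH_\sigma+\frac{3q^2}\ell(B-H_\sigma)\ge\frac1\ell,$$
$$\partial_{ab}\Psi=q^3\partial_{ab}H_\sigma-\frac{3q^2}\ell(\partial_aH_\sigma+\partial_bH_\sigma)-\frac{6q}{\ell^2}(B-H_\sigma)\le q\Big(\frac CT-\frac6{\ell^2}\Big)\le0.$$
This proves monotonicity and submodularity. The partial derivatives for the two signs have relative difference at most $C\ell\sqrt{\nu\ell}\,T^2\le n^{-1/3}$. Integrating along a coordinate gives the same bound for the marginals. ∎

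The same computation, with (9) in place of Lemma 3, shows that $\tilde f_\sigma$ is non-decreasing and submodular.

### B.4 A query sees only one labeling

**Lemma 5.** *Fix σ, the labels $j^\sigma$, and a set $S$. Then $f_\sigma(S)=\tilde f_\sigma(S)$ with conditional probability at least $1-ne^{-k/n^4}$.*

*Proof.* The two values agree if $|S|\ge\ell k$, so assume $|S|<\ell k$. By symmetry take $\sigma=+$. By (11), it suffices that
$$\sum_{a\in S}(v_a-\kappa v_a^2)K_a\ge-\nu k\qquad\text{for all }s,\theta.\tag{14}$$
The ratio $K_a/K(y_a^+-s)$ is within $3|v_a|$ of $1$. Since $\kappa\ge4$, each summand is at least $K(y_a^+-s)X_a$, where
$$X_a=v_a-2\kappa v_a^2,\qquad|X_a|\le2|v_a|\le1.$$
Let $\Sigma_j$ be the sum of $X_a$ over $a\in S$ with $j_a^+=j$. As $0<K\le1$, (14) holds if
$$\Sigma_n\ge-\frac{\nu k}2\qquad\text{and}\qquad\Sigma_j\ge-\frac{\nu k}{2n}\quad\text{for all }j<n.$$
These conditions no longer involve $s$ or θ.

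The first condition always holds, since $|X_a|\le\Delta_{n-1}\le2\ell/n$ when $j_a^+=n$. When $j_a^+=j_0$, we have $X_a\ge0$.

Now let $j_0<j<n$ and $\Delta=\Delta_{j-1}$. Given $j_a^+=j$, the variable $v_a$ equals $\Delta_j/2$ with some probability $p$, and $-\Delta/2$ otherwise. By (1), $\lambda\ge J$ and $J\Delta\le1$,
$$2p-1=\tanh(\lambda\Delta/2)\ge J\Delta/3.$$
Also $0\le\Delta-\Delta_j\le\ell/(j^2-1)\le\Delta^2$. Hence
$$\mathbb EX_a\ge\Big(\frac J6-\frac12-\frac\kappa2\Big)\Delta^2\ge0.$$
By Hoeffding's inequality, $\Sigma_j<-\nu k/(2n)$ has probability at most $\exp(-\nu^2k/(8\ell n^2))\le e^{-k/n^4}$. A union bound over $j$ finishes the proof. ∎

### B.5 Completion of the proof

Suppose that $\mathcal A$ has ratio ρ, and that $\mathbb E|\mathcal A(f_+)\setminus\mathcal A(f_-)|\le\varepsilon k$ for every outcome of the labels. We derive a contradiction by averaging over the labels.

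Let $S^\sigma=\mathcal A(\tilde f_\sigma)$. Given $j^\sigma$ and the random bits, the queries and the output of this run are fixed. We have $n=N^{o(1)}$ and $k\ge N^\zeta$, so $(e^{\sqrt k}+1)\,ne^{-k/n^4}=o(1)$. By Lemma 5, with probability $1-o(1)$ the runs on $f_\sigma$ and $\tilde f_\sigma$ coincide for both signs, and $f_+(S^+)=\tilde f_+(S^+)$.

For $|x|\le1$ we have $0\le\Psi[h_+]-h_+\le(1+3B)/\ell=o(1)$. Similarly $f_+\le2+o(1)$ on feasible sets, so events of probability $o(1)$ contribute $o(1)$ to expected values.

*The optimum is close to one or larger.* Since $\pi_{j_0}\ge m^{-1/2}/n$, the number of elements with $j_a^+=j_0$ is binomial with mean at least $k\sqrt m/(2n)$. It is therefore at least $k$ with probability $1-o(1)$. Let $O$ consist of the first $k$ such elements. Then
$$h_+(\mathbf 1_O/k)=\int\frac{\arctan(\alpha K)}\alpha\,ds\ge1-\frac13\int\alpha^2K^3\,ds=1-o(1).$$
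The set $O$ is determined by $j^+$. By Lemma 5, $OPT(f_+)\ge1-o(1)$ with probability $1-o(1)$.

*Only small labels are useful.* Suppose $|x|\le1$ and $x$ is supported on elements with $y_a^+\ge\ell$. Splitting the integral at $s=\ell/2$ gives
$$h_+(x)\le\int_{s<\ell/2}U\,ds+\int_{s\ge\ell/2}\frac\pi{2\alpha}\,ds\le e^{-\ell/2}+\frac\pi{\sqrt\ell}.$$
Since $\partial_ah_+\le1$, every feasible set $S$ therefore satisfies
$$\tilde f_+(S)\le\frac{|\{a\in S:y_a^+<\ell\}|}k+o(1).$$

An element with $y_a^+<\ell$ has both labels at most $3j_0$. By Lemma 2, in expectation at most $2\beta k$ such elements lie in $S^+\cap S^-$. By assumption, $\mathbb E|S^+\setminus S^-|\le(\varepsilon+o(1))k$. Consequently
$$\rho-o(1)\le\mathbb Ef_+(\mathcal A(f_+))\le\varepsilon+2\beta+o(1)=\frac{\rho+\varepsilon}2+o(1),$$
which is impossible. So some outcome of the labels has $\mathbb E|\mathcal A(f_+)\setminus\mathcal A(f_-)|>\varepsilon k$. By Lemma 4, both functions are submodular, and $d(f_+,f_-)\le n^{-1/3}\le m^{-c/\log\log m}$. ∎
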